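\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Normal}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bU}{\bar U}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On Exact Monte Carlo with Two Random Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo with a new random potential at each step is biased, even for Gaussians. We prove that two independent random potentials per step suffice to remove the bias completely, and that one does not. We construct two Markov chains on $\Real^d$ whose invariant law is exactly the Gibbs law of the mean potential. The first is a rejection-free Hamiltonian Monte Carlo, and the second needs only four stochastic gradients per step. For $L$-smooth potentials whose gradients differ by at most $\sigma$, and log-concave targets with Poincar\'e constant $C$, the better of the two has relaxation time $O(1+C(\sigma^2+d\min\{L,\sigma^2\}))$. No exact chain that uses a fixed number of potentials per step improves on this order.
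\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo (HMC) samples a density $\pi\propto e^{-\bU}$ by following the motion of a particle in the potential $\bU$. In large statistical problems $\bU$ is an average over the data, and each step can afford only a random potential $U$ with $\ex U=\bU$. Lu and Nowicki~\cite{LN} described the resulting chain for Gaussian potentials. If the random targets are $\Normal(M,S^2)$ with a fixed $S$, and each step contracts the mean by a factor $\alpha$, their limit law has variance
\[
S^2+\frac{1-\alpha}{1+\alpha}\Var M\,,
\]
whereas $\pi$ has variance $S^2$. The error vanishes only as $\alpha\to1$, when the chain stops moving. Their formula leads to the question of this paper. Keep the model, in which every step receives a fixed number of new random potentials and passes on nothing but the position, and allow any transition rule. Can the limit be exactly $\pi$, and how fast can such a chain converge?

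Theorem~\ref{thm:main} answers both questions. With one potential per step exact sampling is impossible. With two it is possible, and two give the same order of relaxation time as any larger fixed number. In Theorem~\ref{thm:H} we show that HMC itself becomes exact when a second potential tilts the momentum and the integration time is suitably randomized. Its steps have length of order $1/\sigma$, where $\sigma$ bounds the gradient noise. The main construction, Theorem~\ref{thm:W}, makes steps of length $\sqrt d/\sigma$ when the noise dominates, and so removes the dimension from the noise term. It is built from two \emph{signed} kernels, each exact on average, whose sum is positive for every pair of potentials. Neither construction needs convexity. The second applies to every finite sum of potentials with bounded Hessians, and to random Gaussians with non-commuting covariances (Corollary~\ref{cor:gauss}). Theorem~\ref{thm:lower} gives the matching lower bounds.

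The bias of subsampled HMC was emphasized by Betancourt~\cite{Bet}. Stochastic gradient Langevin and Hamiltonian schemes~\cite{WT,CFG} are also biased at a fixed step size, see~\cite{VZT}. Ye, Wang, Lin and Kong~\cite{YWLK} recently reduced the bias to second order in the step size, under moment conditions on the noise, with a batch of at least two evaluated at two points. Given an a priori bound on the noise, Theorem~\ref{thm:W} has zero bias with the same four evaluations. Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR}, following~\cite{GLL}, reach accuracy $\delta$ for strongly log-concave targets with $\widetilde O(C(L\sqrt d+\sigma^2)\operatorname{polylog}(1/\delta))$ stochastic gradients. Their assumptions on the noise are weaker than ours and their dependence on $d$ is better. However, their method truncates its estimators and takes a step size that depends on $\delta$. By Theorem~\ref{thm:lower}, an exact chain with a fixed batch cannot have $L\sqrt d$ in place of our $Ld$ when $\sigma^2\ge L$.

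Two families of exact subsampling methods are closest to this work. Minibatch Metropolis--Hastings algorithms~\cite{CVBDD,ZCD} use a random, unbounded batch. For $\sigma$-Lipschitz potentials and a step of length $\ell$, its mean size in~\cite{ZCD} is of order $\sigma\ell+\sigma^2\ell^2$. Piecewise deterministic samplers~\cite{BFR,BVD,BGKR} keep a velocity and use one potential per proposed event, and under a bound $\sigma$ on the noise they propose at least of order $\sigma$ events per unit of path length. In both families the cost of a step of length $\sqrt d/\sigma$ grows with $d$. To our knowledge, Theorem~\ref{thm:W} gives the first exact chain with a fixed batch whose relaxation time has the dimension-free noise term $C\sigma^2$. This is the scale found in information-theoretic lower bounds even for approximate sampling~\cite{CBL,CCDR}. The sources of particular ingredients are indicated where they are used.

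\medskip
Sec.~\ref{sec:H} contains the setting, the main theorem and the exact HMC. Sec.~\ref{sec:W} constructs the chain with long steps and proves its invariance and contraction. Sec.~\ref{sec:lower} proves the lower bounds and completes the proof of the main theorem.

\section{Hamiltonian Monte Carlo with Two Random Potentials}
\label{sec:H}

We begin with the definition of an exact rule and the main theorem. After collecting some estimates on the target, we construct the first exact rule.

\subsection{The general setting in $\Real^d$}

We write $\gamma$ for the standard Gaussian law on $\Real^d$ and for its density. The symbol $\lesssim$ hides an absolute constant. A \emph{potential} is a function $U\in C^2(\Real^d)$, considered up to an additive constant. Fix $L>0$ and a $2L$-Lipschitz function $\sigma:\Real^d\to[0,\infty)$. The main case is a constant $\sigma>0$. Let $\cA(L,\sigma)$ be the set of laws $\nu$ of random potentials such that, for all $U,U'$ in the support of $\nu$ and all $x$,
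\begin{equation}\label{eqn:class}
-LI\le\nabla^2U(x)\le LI,\qquad |\nabla U(x)-\nabla U'(x)|\le\sigma(x)\,,
\end{equation}
and such that $\bU=\ex_\nu U$ satisfies $\int e^{-\bU}<\infty$. The \emph{target} is $\pi=\pi_\nu\propto e^{-\bU}$. By averaging, \eqref{eqn:class} also holds with $\bU$ in place of $U$.

A \emph{rule with $b$ potentials} assigns measurably to $(U_1,\dots,U_b)$ a Markov kernel $K_{U_1,\dots,U_b}$ on $\Real^d$. It may depend on $d$, $L$ and $\sigma$, but not on $\nu$. When the potentials are drawn independently from $\nu$ at every step, the positions form a Markov chain with kernel $K_\nu=\ex K_{U_1,\dots,U_b}$. The rule is \emph{exact} if
\[
\pi_\nu K_\nu=\pi_\nu\qquad\text{for every }\nu\in\cA(L,\sigma)\,.
\]

Norms $\|\cdot\|$ and scalar products $\langle\cdot,\cdot\rangle$ are those of $L^2(\pi)$, with the Frobenius norm for matrix values. If $\pi K=\pi$ and $(X,Y)$ is one step of the stationary chain, then
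\[
\cE(f):=\langle f,(I-K)f\rangle=\tfrac12\ex(f(Y)-f(X))^2\,.
\]
The \emph{relaxation time} $\rel(K)\in[\frac12,\infty]$ is the least $T$ such that $\Var_\pi f\le T\cE(f)$ for all $f\in L^2(\pi)$. We say that $\pi$ has \emph{Poincar\'e constant} $C$ if $\Var_\pi f\le C\|\nabla f\|^2$ for all $f\in C_c^\infty$. By the Brascamp--Lieb inequality this holds when $\nabla^2\bU\ge C^{-1}I$.

\begin{rem}[Relaxation time and contraction]\label{rem:contraction}
Let $P=(I+K)/2$ and $\pi(f)=0$. Since $\|Kf\|\le\|f\|$, we have $\|Pf\|^2\le\|f\|^2-\frac12\cE(f)$. Passing to the adjoint, for every initial law $\mu_0$,
\[
\chi^2(\mu_0P^n\,|\,\pi)\le e^{-n/(2\rel(K))}\,\chi^2(\mu_0\,|\,\pi)\,.
\]
Conversely, the norm of $K$ on centered functions is at least $1-1/\rel(K)$.
\end{rem}

\begin{thm}\label{thm:main}
Let $\sigma>0$ be constant and let $LC\ge1$. Let $T_b$ be the infimum, over all exact rules with $b$ potentials, of
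\[
\sup\{\rel(K_\nu):\ \nu\in\cA(L,\sigma),\ \bU\text{ is convex},\ \pi_\nu\text{ has Poincar\'e constant }C\}\,.
\]
Then $T_1=\infty$, and for every $b\ge2$,
\[
b^{-2}\,T_*\lesssim T_b\le T_2\lesssim T_*\,,\qquad\text{where}\qquad T_*=1+C\big(\sigma^2+d\min\{L,\sigma^2\}\big)\,.
\]
\end{thm}

The proof combines Theorems~\ref{thm:H}, \ref{thm:W} and~\ref{thm:lower}, and ends in Sec.~\ref{sec:lower}.

\subsection{Estimates on the target}

Let $D=\Delta-\nabla\bU\cdot\nabla$. The following estimates are standard in the theory of hypocoercivity~\cite{Vil,DMS}. We include the short proof to display the dependence on $d$.

\begin{lem}\label{lem:D}
Let $\nu\in\cA(L,\sigma)$, let $\pi$ have Poincar\'e constant $C$, and let $\nabla^2\bU\ge-\kappa I$ with $0\le\kappa\le L$.
\begin{enumerate}
\item[(a)] For $\psi\in C_c^\infty$,
\begin{gather*}
\|\nabla\psi\|^2\le C\|D\psi\|^2,\qquad \|\nabla^2\psi\|^2\le(1+C\kappa)\|D\psi\|^2,\\
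\big\||\nabla\bU|\nabla\psi\big\|^2\le(4+6CLd)\|D\psi\|^2.
\end{gather*}
\item[(b)] If $\nabla^2\bU\ge C^{-1}I$ and $x_*$ minimizes $\bU$, then $\big\||x-x_*|\nabla\psi\big\|^2\le6C^2d\,\|D\psi\|^2$.
\item[(c)] If $\pi K=\pi$ and $\langle f,D\psi\rangle^2\le T\cE(f)\|D\psi\|^2$ for all $f,\psi\in C_c^\infty$, then $\rel(K)\le T$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\|\nabla\psi\|^2=-\langle\psi-\pi(\psi),D\psi\rangle\le\sqrt C\|\nabla\psi\|\|D\psi\|$. The second bound follows from Bochner's identity $\|D\psi\|^2=\|\nabla^2\psi\|^2+\langle\nabla\psi,\nabla^2\bU\nabla\psi\rangle$. For $h\in C_c^\infty$, integration by parts gives
\[
\big\||\nabla\bU|h\big\|^2=\int(h^2\Delta\bU+2h\nabla h\cdot\nabla\bU)\,d\pi\le Ld\|h\|^2+\tfrac12\big\||\nabla\bU|h\big\|^2+2\|\nabla h\|^2.
\]
Summing over $h=\partial_j\psi$ proves the third bound. In case (b), in the same way,
\begin{align*}
C^{-1}\big\||x-x_*|h\big\|^2&\le\int h^2\,(x-x_*)\cdot\nabla\bU\,d\pi=d\|h\|^2+2\int h\,(x-x_*)\cdot\nabla h\,d\pi\,.
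\end{align*}
Hence $\||x-x_*|h\|^2\le2Cd\|h\|^2+4C^2\|\nabla h\|^2$, and we apply (a) with $\kappa=0$.

Since $\pi$ has a positive, locally Lipschitz density, $D$ is essentially self-adjoint on $C_c^\infty$~\cite{Wie}. By the Poincar\'e inequality the kernel of its closure consists of the constants. So $D(C_c^\infty)$ is dense among the centered functions, and the hypothesis of (c) gives $\Var_\pi f\le T\cE(f)$ for $f\in C_c^\infty$. Both sides are continuous in $L^2(\pi)$.
\end{proof}

\subsection{The Hamiltonian rule: invariance and contraction}

Let $\sigma>0$ be constant. Put $r(p)=\sigma(|p|+\sqrt d)$ and $\bar r=\int r\,d\gamma\le2\sigma\sqrt d$.

\medskip\noindent
\textbf{Rule H.} Given the position $q$ and potentials $U_1,U_2$:
\begin{enumerate}
\item Put $\xi=\nabla U_2(q)-\nabla U_1(q)$ and draw $p$ from the density $(r(p)-p\cdot\xi)\gamma(p)/\bar r$.
\item Follow the motion $(Q_t,P_t)$ of the Hamiltonian $U_1(Q)+|P|^2/2$ from $(q,p)$, until $\int_0^tr(P_s)\,ds$ reaches an independent exponential variable of mean one. Return $Q_t$.
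\end{enumerate}
To perform the first step, draw $p$ from $r\gamma/\bar r$ and reverse it with probability $\frac12(1+p\cdot\xi/r(p))$. As in~\cite{LN}, the motion in a single random potential is taken to be exact.

\begin{thm}\label{thm:H}
Rule H is exact. If $\pi$ has Poincar\'e constant $C$ and $\nabla^2\bU\ge-\kappa I$ with $0\le\kappa\le L$, then
\[
\rel(K_\nu)\le20+16C\kappa+48Cd\sigma^2\,.
\]
\end{thm}

\begin{rem}
Exponential integration times come from randomized HMC~\cite{BS}. Correcting a reference Hamiltonian motion at random events is the idea of the Boomerang sampler~\cite{BGKR}, and flux-weighted velocities appear in~\cite{MDS}. The next lemma is a relative of the correspondence between a piecewise deterministic process and its jump chain~\cite{Cos}. In Rule H the reference potential is itself random, and both it and the momentum are discarded after every step.
\end{rem}

Fix $U_1$ in the support of $\nu$ and put $V=\bU-U_1$, so that $|\nabla V|\le\sigma$. Let $z_t$ be the motion started from $z=(q,p)$, let $\cL=p\cdot\nabla_q-\nabla U_1\cdot\nabla_p$ be its generator, and let $\mu=\pi\otimes\gamma$. For a bounded function $f$ of the position, the mean of $f$ at the end of step~2 is
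\[
g(z)=\int_0^\infty r(z_t)\,e^{-\int_0^tr(z_s)ds}f(z_t)\,dt\,.
\]

\begin{lem}[Integration by parts along the motion]\label{lem:parts}
Let $\varphi=1$, or $\varphi=p\cdot\nabla\psi(q)$ with $\psi\in C_c^\infty$. Put $\Theta=\cL\varphi-\varphi\,p\cdot\nabla V$. Then
\[
\int g\,(r\varphi+\Theta)\,d\mu=\int f\,r\varphi\,d\mu\,.
\]
\end{lem}

\begin{proof}
Write $\mu=e^{-V}\mu_1$. The measure $\mu_1\propto e^{-U_1(q)-|p|^2/2}dq\,dp$ is invariant under the motion, which exists for all times because $\nabla U_1$ is Lipschitz. Since $r\varphi+\Theta\in L^1(\mu)$, we may apply Fubini's theorem and substitute $y=z_t$. With $R_t=\int_0^tr(y_{-s})\,ds$, the left side becomes
\[
\int r(y)f(y)\int_0^\infty e^{-R_t}\big[e^{-V}(r\varphi+\Theta)\big](y_{-t})\,dt\,\mu_1(dy)\,.
\]
The inner integrand equals $-\frac d{dt}\big[e^{-R_t}(e^{-V}\varphi)(y_{-t})\big]$. From $|\nabla V|\le\sigma$ we get $|V(y_{-t})-V(y)|\le R_t-\sigma\sqrt d\,t$. By conservation of energy, $\varphi$ is bounded on each orbit. So the boundary term at infinity vanishes, and the inner integral is $(e^{-V}\varphi)(y)$.
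\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Given $U_1$, the mean of $\xi$ is $\nabla V(q)$, so the momentum has density $(r-p\cdot\nabla V)\gamma/\bar r$. Lemma~\ref{lem:parts} with $\varphi=1$ gives
\[
\pi(K_\nu f)=\ex\,\frac1{\bar r}\int g\,(r-p\cdot\nabla V)\,d\mu=\frac1{\bar r}\int fr\,d\mu=\pi(f)\,.
\]
This is exactness. The momentum density is at least $\gamma/2$, so by Jensen's inequality
\begin{equation}\label{eqn:EH}
\cE(f)\ge\tfrac14\,\ex\int(f-g)^2d\mu\,.
\end{equation}
Now take $\varphi=p\cdot\nabla\psi$. Then $\Theta=p^\top Mp-\nabla U_1\cdot\nabla\psi$ with $M=\nabla^2\psi-\nabla V\nabla\psi^\top$, and $\int\Theta\,d\gamma=D\psi$. Lemma~\ref{lem:parts} says that $\int g\Theta\,d\mu=\int(f-g)r\varphi\,d\mu$. Therefore
\begin{equation}\label{eqn:dualH}
\langle f,D\psi\rangle=\int f\Theta\,d\mu=\int(f-g)(\Theta+r\varphi)\,d\mu\,.
\end{equation}
The function $\Theta$ is even in $p$ and $r\varphi$ is odd. Moreover,
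\begin{gather*}
\Var_\gamma\Theta\le2|M|^2\le4|\nabla^2\psi|^2+4\sigma^2|\nabla\psi|^2,\\
\int r^2\varphi^2d\gamma\le2\sigma^2\int(|p|^2+d)\varphi^2d\gamma=(4d+4)\sigma^2|\nabla\psi|^2.
\end{gather*}
By Lemma~\ref{lem:D}(a), $\int(\Theta+r\varphi)^2d\mu\le(5+4C\kappa+12Cd\sigma^2)\|D\psi\|^2$. Apply the Cauchy--Schwarz inequality to~\eqref{eqn:dualH}, average over $U_1$, and conclude by~\eqref{eqn:EH} and Lemma~\ref{lem:D}(c).
\end{proof}

\section{Long Steps from Two Random Potentials}
\label{sec:W}

The factor $d$ in Theorem~\ref{thm:H} has a simple origin. For a typical momentum $p\cdot\xi$ is of order $\sigma$, but the density in step~1 must remain positive also for the rare momenta parallel to $\xi$. Truncating those momenta would create a bias. In this section we allow negative densities, and cancel them by exchanging the roles of the two potentials.

\subsection{Signed kernels on an interval}

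For $A>0$, $a\in\Real$ and $u,w\in[0,1]$ define
\[
J_{a,A}(u,w)=
\begin{cases}
\big[\cosh(Au)-\frac aA\sinh(Au)\big]\cosh(A(1-w)),& w\ge u,\\[3pt]
\big[\cosh(A(1-u))+\frac aA\sinh(A(1-u))\big]\cosh(Aw),& w<u.
\end{cases}
\]
This kernel is affine in $a$, and it can be negative when $|a|>A$. For $F\in C[0,1]$ put
\[
B_AF(u)=\frac{\sinh(Au)}A\int_u^1\cosh(A(1-w))F(w)\,dw-\frac{\sinh(A(1-u))}A\int_0^u\cosh(Aw)F(w)\,dw\,.
\]

\begin{lem}[Divergence form and positivity of pairs]\label{lem:pair}\
\begin{enumerate}
\item[(a)] We have $B_AF(0)=B_AF(1)=0$, $\ \int_0^1J_{a,A}(u,w)\,dw=\sinh(A)/A$, and
\[
\int_0^1J_{a,A}(u,w)\,(F(w)-F(u))\,dw=(B_AF)'(u)-a\,B_AF(u)\,.
\]
\item[(b)] Let $A_i,W_i>0$ and $|a_i|\le A_i$ for $i=1,2$. Suppose that $W_i\ge W_j$ whenever $|a_i|>A_j$. Then
\[
W_1J_{a_2,A_1}+W_2J_{a_1,A_2}\ \ge\ W_1e^{-A_1}+W_2e^{-A_2}\,.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The boundary values and the identity $B_A1=0$ are immediate. Differentiation and the addition formula for $\sinh$ give
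\[
(B_AF)'(u)-aB_AF(u)=\int_0^1J_{a,A}(u,w)F(w)\,dw-\frac{\sinh A}A\,F(u)\,.
\]
Taking $F=1$ gives the total mass, and (a) follows.

For (b) let $w\ge u$. The other case follows by the symmetry $(u,w,a)\mapsto(1-u,1-w,-a)$. The quantity $k_A=A^{-1}\sinh(Au)\cosh(A(1-w))$ is nonnegative and nondecreasing in $A$, and
\[
J_{a,A}(u,w)=e^{-Au}\cosh(A(1-w))+(A-a)k_A\ge e^{-A}+(A-|a|)k_A\,.
\]
It remains to show that
\[
(A_1-|a_2|)\,W_1k_{A_1}+(A_2-|a_1|)\,W_2k_{A_2}\ge0\,.
\]
This is clear if both brackets are nonnegative. Suppose, say, that $|a_2|>A_1$. Then $A_2\ge|a_2|>A_1\ge|a_1|$. Consequently $A_2-|a_1|\ge|a_2|-A_1$ and $W_2k_{A_2}\ge W_1k_{A_1}$, so the second term dominates the first.
\end{proof}

\subsection{The window rule}

We apply these kernels on a random segment through the current position. The position is placed uniformly within the segment, as in Neal's windowed HMC~\cite{Neal}. From now on $\sigma$ may be any nonnegative $2L$-Lipschitz function. Put
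\[
\Lambda(x)=\sigma(x)+\sqrt{Ld}\,,\qquad G_U(x)=|\nabla U(x)|+\Lambda(x)\,,\qquad \omega(s)=se^{-4s^2}.
\]
Each $G_U$ is $3L$-Lipschitz. A \emph{window} is a triple $(\tau,p,o)\in(0,\infty)\times\Real^d\times\Real^d$. Its points are $o+uv$, $u\in[0,1]$, where $v=\tau p$. It is \emph{admissible} if
\[
\tau\Lambda(o)\le\tfrac18\qquad\text{and}\qquad|p|\le2\sqrt d\,.
\]
To a window and a potential $U_i$ we attach the slope $a_i(u)=v\cdot\nabla U_i(o+uv)$ and the numbers
\begin{equation}\label{eqn:weights}
\alpha_i=|a_i(0)|,\qquad s_i=\tau G_{U_i}(o),\qquad A_i=\alpha_i+s_i+1,\qquad W_i=e^{\alpha_i}\omega(s_i)\,.
\end{equation}
These four numbers depend neither on $u$ nor on the other potential. Define
\begin{align}
J(u,w)&=W_1J_{a_2(u),A_1}(u,w)+W_2J_{a_1(u),A_2}(u,w)\,,\label{eqn:J}\\
N&=\int_0^1J(u,w)\,dw=W_1\frac{\sinh A_1}{A_1}+W_2\frac{\sinh A_2}{A_2}\,.\nonumber
\end{align}

The window is proposed as follows. Given $q$ and $U_i$, draw $\hat s\sim\Normal(\frac12,\frac14)$. If $\hat s>0$, set $\tau=\hat s/G_{U_i}(q)$ and draw $p\sim\Normal(\pm2\tau\nabla U_i(q),I)$ with a fair sign. On $\{\hat s>0\}$ the pair $(\tau,p)$ has, with respect to $\frac{d\tau}\tau\gamma(dp)$, the density
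\begin{equation}\label{eqn:rho}
\rho_i=c_0\,\hat s_i\exp\big(2\hat s_i-2\hat s_i^2-2\tau^2|\nabla U_i(q)|^2\big)\cosh\big(2v\cdot\nabla U_i(q)\big),\qquad\hat s_i=\tau G_{U_i}(q)\,,
\end{equation}
where $c_0=0.4839\ldots$ is the density of $\Normal(\frac12,\frac14)$ at zero.

\medskip\noindent
\textbf{Rule W.} Given the position $q$ and potentials $U_1,U_2$:
\begin{enumerate}
\item Choose $i\in\{1,2\}$ uniformly and propose $(\tau,p)$ as above. Draw $u$ uniformly from $[0,1]$ and put $o=q-uv$. If $\hat s\le0$, or if the window is not admissible, return $q$.
\item With probability $N/(16(\rho_1+\rho_2))$, draw $w$ from the density $J(u,\cdot)/N$ and return $o+wv$. Otherwise return $q$.
\end{enumerate}
The rule evaluates only $\nabla U_1$ and $\nabla U_2$, at $q$ and at $o$. The distribution function of $w$ can be inverted in closed form.

\begin{thm}\label{thm:W}
Rule W is well defined and exact. Moreover:
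\begin{enumerate}
\item[(a)] If $\sigma$ is constant and $\pi$ has Poincar\'e constant $C$, then $\rel(K_\nu)\lesssim1+C(\sigma^2+Ld)$.
\item[(b)] If $\nabla^2\bU\ge C^{-1}I$ and $x_*$ minimizes $\bU$, then $\rel(K_\nu)\lesssim C\sigma(x_*)^2+(LC)^2d$.
\end{enumerate}
\end{thm}

The proof consists of the next three lemmas and a final application of Lemma~\ref{lem:D}. We first check that step~2 makes sense.

\begin{lem}[Positivity and total mass]\label{lem:welldef}
On an admissible window with $q=o+uv$,
\[
J(u,w)\ge\sum_{i=1,2}\omega(s_i)e^{-s_i-1}>0\qquad\text{and}\qquad N\le16(\rho_1+\rho_2)\,.
\]
\end{lem}

\begin{proof}
Admissibility gives $\tau\sqrt{Ld}\le\frac18$, hence $L|v|^2\le\frac1{16}$ and $L|v|\le\frac14\sqrt{Ld}$. The first bound yields
\begin{equation}\label{eqn:slopes}
\big||a_i(u)|-\alpha_i\big|\le\tfrac1{16}\,.
\end{equation}
Let $x$ be a point of the window, and let each of $U,U'$ be $U_1$, $U_2$ or $\bU$. The second bound yields
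\[
|G_U(o)-G_{U'}(x)|\le\min\{\sigma(o),\sigma(x)\}+3L|v|\le\min\{\Lambda(o),\Lambda(x)\}\,.
\]
So $s=\tau G_U(o)$ and $s'=\tau G_{U'}(x)$ satisfy
\begin{equation}\label{eqn:ss}
|s-s'|\le\min\{\tfrac18,s,s'\}\,,
\end{equation}
and therefore
\begin{equation}\label{eqn:omega}
|\log\omega(s)-\log\omega(s')|\le\log2+\tfrac12(s+s')\le\min\{s,s'\}+0.76\,.
\end{equation}

By~\eqref{eqn:slopes}, $|a_i(u)|\le A_i$. If $|a_i(u)|>A_j$, then $\alpha_i-\alpha_j>s_j+\frac{15}{16}$, and~\eqref{eqn:omega} shows that $W_i>W_j$. Thus Lemma~\ref{lem:pair}(b) applies. It gives the first claim, because $W_ie^{-A_i}=\omega(s_i)e^{-s_i-1}$.

Put $\hat\alpha_i=|v\cdot\nabla U_i(q)|$. We use $A_i\ge1$, and then~\eqref{eqn:slopes}--\eqref{eqn:omega} with $x=q$:
\[
W_i\frac{\sinh A_i}{A_i}\le\tfrac12e^{2\alpha_i+s_i+1}\omega(s_i)\le e^{2.01}\cosh(2\hat\alpha_i)\,e^{2\hat s_i}\omega(\hat s_i)\,.
\]
Since $\tau|\nabla U_i(q)|\le\hat s_i$, formula~\eqref{eqn:rho} bounds the right side by $e^{2.01}\rho_i/c_0\le16\rho_i$.
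\end{proof}

\subsection{Invariance and contraction}

The proposal density $(\rho_1+\rho_2)/2$ cancels against the probability in step~2. For bounded $f$ we obtain
\begin{equation}\label{eqn:kernel}
K_\nu f(q)-f(q)=\frac1{32}\,\ex\int\mathbf 1_{\rm adm}\,J(u,w)\big(f(o+wv)-f(o+uv)\big)\,dw\,du\,\gamma(dp)\frac{d\tau}\tau\,,
\end{equation}
where $o=q-uv$ and $\mathbf 1_{\rm adm}$ indicates that the window is admissible.

\begin{lem}[Invariance]\label{lem:inv}
For every $\nu\in\cA(L,\sigma)$, Rule W satisfies $\pi K_\nu=\pi$.
\end{lem}

\begin{proof}
Let $f$ be bounded and continuous, and integrate~\eqref{eqn:kernel} against $e^{-\bU(q)}dq$. The integral converges absolutely by Lemma~\ref{lem:welldef}. For fixed $(\tau,p,u)$, change the variable from $q$ to $o$, which is a translation. It is then enough to show that each admissible window $(\tau,p,o)$ contributes zero.

Put $F(u)=f(o+uv)$. By Lemma~\ref{lem:pair}(a), and since $U_1,U_2$ are exchangeable, the contribution is a constant multiple of
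\[
\int_0^1e^{-\bU(o+uv)}\,\ex\Big[W_1\big((B_{A_1}F)'(u)-a_2(u)\,B_{A_1}F(u)\big)\Big]du\,.
\]
On a fixed window all these random variables are bounded, by~\eqref{eqn:class}. The slope $a_2(u)$ is independent of $(W_1,A_1)$ and has mean $\frac d{du}\bU(o+uv)$. So the expression equals
\[
\ex\Big[W_1\int_0^1\frac d{du}\Big(e^{-\bU(o+uv)}B_{A_1}F(u)\Big)du\Big]=0\,.\qedhere
\]
\end{proof}

For the contraction we show that the chain dominates a random walk of scale $1/G$, where $G=G_{\bU}$, and we use this walk to smooth $f$.

\begin{lem}[Smoothing]\label{lem:smooth}
For every $f\in C_c^\infty$ there is a locally Lipschitz function $g$ with
\[
\|f-g\|^2+\|G^{-1}\nabla g\|^2\lesssim\cE(f)\,.
\]
\end{lem}

\begin{proof}
{\bf The auxiliary walk.} Let $\chi(p)=(1-|p|/(2\sqrt d))_+$ and $Z=\int\chi^2d\gamma$. Then $Z\ge(\int\chi\,d\gamma)^2\ge\frac14$. The density $m=\chi^2\gamma/Z$ is Lipschitz, is supported in $\{|p|\le2\sqrt d\}$, and is at most $4\gamma$. For every unit vector $e$,
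\begin{equation}\label{eqn:fisher}
\int_{m>0}\frac{(\partial_em)^2}m=\frac1Z\int(2\partial_e\chi-\chi\,p\cdot e)^2d\gamma\le16\,.
\end{equation}
Fix once and for all a Lipschitz probability density $n$ on $\Real$, supported in $[-\log128,-\log64]$, with $\int_{n>0}(n')^2/n<\infty$. For independent $p\sim m$ and $\theta\sim n$ define
\begin{gather*}
F(x,\lambda)=\ex f(x+e^{\theta-\lambda}p)\,,\qquad g(x)=F(x,\log G(x))\,,\\
\Gamma(x)=\ex\big(f(x+e^\theta p/G(x))-f(x)\big)^2.
\end{gather*}

\noindent
{\bf Comparison with the chain.} Suppose that $z=\tau G(q)\in[\frac1{32},\frac1{16}]$ and $|p|\le2\sqrt d$. Then $\tau\sqrt{Ld}\le\frac1{16}$, so for every $u$ we have $\Lambda(o)\le\Lambda(q)+2L|v|\le2\Lambda(q)$. Hence the window is admissible. By~\eqref{eqn:ss}, $s_i\in[\frac1{64},\frac18]$, and Lemma~\ref{lem:welldef} gives $J\gtrsim1$. The displacement is $(w-u)z\,p/G(q)$. Under $du\,dw$, the variable $(w-u)z$ has density at least $8$ on $[0,\frac1{64}]$, while $e^\theta$ has a bounded density supported in that interval. Integrating over $z$ in~\eqref{eqn:kernel}, we see that $K_\nu(q,\cdot)$ dominates an absolute multiple of the law of $q+e^\theta p/G(q)$. Therefore
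\begin{equation}\label{eqn:Gamma}
\int\Gamma\,d\pi\lesssim\cE(f)\,.
\end{equation}

\noindent
{\bf Derivatives.} Jensen's inequality gives $(f-g)^2\le\Gamma$. Write $\delta f=f(x+e^{\theta-\lambda}p)-f(x)$. Integration by parts in $p$ and in $\theta$ gives
\[
e\cdot\nabla_xF=-\ex\Big[e^{\lambda-\theta}\,\delta f\ \frac{\partial_em}m(p)\Big],\qquad
\partial_\lambda F=\ex\Big[\delta f\ \frac{n'}n(\theta)\Big].
\]
At $\lambda=\log G(x)$, the Cauchy--Schwarz inequality and~\eqref{eqn:fisher} yield $|\nabla_xF|\lesssim G\sqrt\Gamma$ and $|\partial_\lambda F|\lesssim\sqrt\Gamma$. Since $G^2\ge L$, we have $|\nabla\log G|\le3L/G\le3G$ almost everywhere. Hence $|\nabla g|\lesssim G\sqrt\Gamma$ almost everywhere, and~\eqref{eqn:Gamma} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
The rule is well defined by Lemma~\ref{lem:welldef} and exact by Lemma~\ref{lem:inv}. For $f,\psi\in C_c^\infty$, Lemma~\ref{lem:smooth} gives
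\[
|\langle f,D\psi\rangle|=|\langle f-g,D\psi\rangle-\langle\nabla g,\nabla\psi\rangle|\lesssim\sqrt{\cE(f)}\,\big(\|D\psi\|+\|G\nabla\psi\|\big)\,.
\]
By Lemma~\ref{lem:D}(a),
\[
\|G\nabla\psi\|^2\lesssim(1+CLd)\|D\psi\|^2+\|\sigma\nabla\psi\|^2.
\]
In case (a) the last term is at most $C\sigma^2\|D\psi\|^2$. In case (b) we have $\sigma(x)\le\sigma(x_*)+2L|x-x_*|$, so by Lemma~\ref{lem:D}(b) it is $\lesssim(C\sigma(x_*)^2+L^2C^2d)\|D\psi\|^2$. In this case also $LC\ge1$, so $1+CLd\le2(LC)^2d$. Both claims follow from Lemma~\ref{lem:D}(c).
\end{proof}

\subsection{Random Gaussians and finite sums}

Any finite family of potentials with Hessians bounded by $L$ satisfies~\eqref{eqn:class} with $\sigma(x)=\sigma_0+2L|x-x_0|$, where $\sigma_0$ bounds the gradient differences at one point $x_0$. Thus Rule W is exact for every such family whose target is integrable. Theorem~\ref{thm:W}(b) gives the rate in two common situations.

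\begin{cor}\label{cor:gauss}\
\begin{enumerate}
\item[(a)] Let $U(x)=\frac12(x-M)^\top F(x-M)$, where $(M,F)$ has any law with $0<F\le LI$ and $|FM|\le R$. Rule W with $\sigma(x)=2R+L|x|$ has the invariant law
\[
\Normal\big(x_*,(\ex F)^{-1}\big),\qquad x_*=(\ex F)^{-1}\ex[FM]\,.
\]
If $\ex F\ge C^{-1}I$, its relaxation time is $\lesssim C(R+L|x_*|)^2+(LC)^2d$.
\item[(b)] Let $\bU=\frac1n\sum_{j\le n}U^{(j)}$, where $-LI\le\nabla^2U^{(j)}\le LI$ and $\nabla^2\bU\ge C^{-1}I$. Let $x_*$ minimize $\bU$. Rule W, applied to the potentials $U^{(j)}(x)-\nabla U^{(j)}(x_*)\cdot x$ with uniform $j$ and $\sigma(x)=2L|x-x_*|$, preserves $\pi$. Its relaxation time is $\lesssim(LC)^2d$, whatever the value of $n$.
\end{enumerate}
\end{cor}

\section{Lower Bounds for Exact Rules}
\label{sec:lower}

In this section $\sigma>0$ is constant and $LC\ge1$. The rules are arbitrary: they may inspect their potentials everywhere, and they need not be reversible. Two of the three bounds already arise for Gaussians with a random mean, as studied in~\cite{LN}. These are the potentials
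\[
U_\theta(x)=\frac{|x|^2}{2C}-\theta\cdot x\,,\qquad\text{with Gibbs laws}\qquad\pi_\theta=\Normal(C\theta,CI)\,.
\]

\begin{thm}\label{thm:lower}\
\begin{enumerate}
\item[(a)] Let $R>0$. If a rule with one potential satisfies $\pi_\nu K_\nu=\pi_\nu$ for all $\nu\in\cA(L,\sigma)$ supported on $\{U_\theta:|\theta|<R\}$, then $\rel(K_{U_0})\ge CdR^2/2$.
\item[(b)] Let $\nu$ be uniform on the two potentials $U_{\pm\sigma e_1/2}$. Every exact rule with $b$ potentials has $\rel(K_\nu)\ge C\sigma^2/(8b)$.
\item[(c)] Let $\nu\in\cA(L,\sigma/2)$ have a strongly convex mean potential, and let $\Sigma$ be the covariance of $\pi_\nu$. Every rule with $b$ potentials that is exact on $\cA(L,\sigma)$ has
\[
\rel(K_\nu)\ge\frac{\tr\Sigma}{38}\,\min\Big\{\frac Lb,\frac{\sigma^2}{b^2}\Big\}\,.
\]
\end{enumerate}
\end{thm}

Part (b) is a Cram\'er--Rao type bound, in the spirit of~\cite{CBL,JPS,ZCD}. Parts (a) and (c) bound the length of a step. If $(X,Y)$ is a stationary step and $Z=Y-X$, then summing the definition of $\rel$ over the coordinate functions gives
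\begin{equation}\label{eqn:trace}
\rel(K)\ge2\tr\Sigma\,/\,\ex|Z|^2\,.
\end{equation}

\begin{proof}
{\bf (a)} Write $K_\theta=K_{U_\theta}$. We first show that $K_\theta$ is affine in $\theta$. For $|\theta|<R$, small $\eta$, and $m$ close to $\theta$, the two laws of the parameter
\[
\tfrac12\delta_\theta+\tfrac12\delta_{2m-\theta}\qquad\text{and}\qquad\tfrac14\delta_{\theta+\eta}+\tfrac14\delta_{\theta-\eta}+\tfrac12\delta_{2m-\theta}
\]
are allowed and have the same target $\pi_m$. Subtracting the two invariance equations, we get for every bounded $f$
\[
\pi_m\big(K_{\theta+\eta}f+K_{\theta-\eta}f-2K_\theta f\big)=0\,.
\]
This holds for all $m$ in an open set. By uniqueness of Laplace transforms, the function in brackets vanishes almost everywhere. So the probability measures $\Pi_\theta(dx,dy)=\pi_0(dx)K_\theta(x,dy)$ are locally midpoint affine in $\theta$. A bounded midpoint affine function is affine, hence $\Pi_\theta=\Pi_0+\theta\cdot B$ on $\{|\theta|<R\}$ for a vector measure $B$. Positivity of all $\Pi_\theta$ forces $B=\beta\,\Pi_0$ with $|\beta|\le1/R$ almost everywhere.

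Let $(X,Y)\sim\Pi_0$. The identity $\pi_\theta K_\theta=\pi_\theta$, tested on $e^{-\theta\cdot y}$, reads
\[
\ex\big[(1+\theta\cdot\beta)\,e^{-\theta\cdot Z}\big]=1\,.
\]
Both $X$ and $Y$ are Gaussian, so $Z$ has all exponential moments and we may differentiate. The Laplacian at $\theta=0$ gives $\ex|Z|^2=2\ex[\beta\cdot Z]$. Hence $\ex|Z|^2\le4/R^2$, and we apply~\eqref{eqn:trace}.

\medskip\noindent
{\bf (b)} Put $V(x)=\sigma x_1/2$. Let $\nu_\varepsilon$ give mass $(1\pm\varepsilon)/2$ to $U_0\pm V$. Its target is proportional to $e^{-\varepsilon V}\pi_0$. Take a stationary step $(X,Y)$ under $\nu_0=\nu$, and let $\eta_1,\dots,\eta_b\in\{\pm1\}$ be the signs of the potentials used. Put $S=\sum_i\eta_i$ and $H=V(Y)-V(X)$. Exactness for $\nu_\varepsilon$, tested on $e^{\varepsilon V}$, gives
\[
\ex\Big[e^{\varepsilon H}\prod_{i=1}^b(1+\varepsilon\eta_i)\Big]=1\,,\qquad|\varepsilon|<1\,.
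\]
The second derivative at zero is $\ex(H+S)^2-b=0$. Since $\ex S^2=b$, we get $\ex H^2\le4b$. Thus $\cE(x_1)\le8b/\sigma^2$, while $\Var_\pi x_1=C$.

\medskip\noindent
{\bf (c)} Define
\[
h(z)=\frac{\sigma^2}{4L}\Big(\sqrt{1+4L^2|z|^2/\sigma^2}-1\Big)\,.
\]
Then $|\nabla h|\le\sigma/2$, $\ 0\le\nabla^2h\le LI$, and $|z|^2=2h/L+4h^2/\sigma^2$. For any $y\in\Real^d$ the law
\[
\nu'=\tfrac12\nu+\tfrac12\delta_{\bU-h(\cdot-y)}
\]
belongs to $\cA(L,\sigma)$. Indeed, $0\le\nabla^2\bU\le LI$, the gradient differences are at most $\sigma/2+\sigma/2$, and the new target $\propto e^{h(x-y)/2}\pi_\nu(dx)$ is integrable by strong convexity. All $b$ potentials come from $\nu$ with probability $2^{-b}$, so $K_{\nu'}\ge2^{-b}K_\nu$. Let $(X,Y)$ be a stationary step of $K_\nu$. Exactness for $\nu'$ gives, for each Borel set $E$,
\[
\ex\big[e^{h(X-y)/2}\,\mathbf 1_E(Y)\big]\le2^b\,\ex\big[e^{h(Y-y)/2}\,\mathbf 1_E(Y)\big]\,.
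\]
Partition $\Real^d$ into cubes $E$ of diameter $\delta$, choose $y\in E$ for each cube, and sum. Since $h$ is even and Lipschitz and $h(0)=0$, letting $\delta\to0$ gives
\[
\ex\,e^{h(Z)/2}\le2^b\,.
\]
By Jensen's inequality, $\ex h(Z)\le2b\log2$. By Markov's inequality, $\Prob(h(Z)>2b\log2+2t)\le e^{-t}$, so $\ex h(Z)^2\le(2b\log2+2\sqrt2)^2\le18b^2$. Therefore $\ex|Z|^2\le3b/L+72b^2/\sigma^2$, and~\eqref{eqn:trace} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Letting $R\to\infty$ in Theorem~\ref{thm:lower}(a) gives $T_1=\infty$. The bound $T_b\gtrsim b^{-2}T_*$ follows from $\rel\ge\frac12$, from part (b), and from part (c) with $\nu=\delta_{U_0}$. A rule may ignore some of its potentials, so $T_b\le T_2$. If $\sigma^2\le L$, then $T_2\lesssim T_*$ by Theorem~\ref{thm:H} with $\kappa=0$. If $\sigma^2\ge L$, then $T_2\lesssim T_*$ by Theorem~\ref{thm:W}(a).
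\end{proof}

\begin{rem}[A known reference potential]
Suppose that one fixed potential is known whose gradient is within $\sigma$ of all the others. It can serve as $U_1$ in Rule H, and then one random potential per step gives an exact chain. Theorem~\ref{thm:lower}(a) with $R=\sigma/2$ shows that any such rule still has worst-case relaxation time at least $Cd\sigma^2/8$. So when $\sigma^2\ge Ld$, the second potential gains a factor of order $d$ even with this prior knowledge.
\end{rem}

\begin{rem}[A bound on the noise is necessary]
Suppose that one rule with $b$ potentials is exact on $\cA(L,\sigma)$ for all $\sigma$, and let $Z$ be its stationary increment under $\delta_{U_0}$. Exactness for $\frac12\delta_{U_0}+\frac12\delta_{U_\theta}$, tested on $e^{-\theta\cdot y/2}$, gives $\ex e^{-\theta\cdot Z/2}\le2^b$ for every $\theta$. Hence $Z=0$ almost surely.
\end{rem}

\begin{rem}[Scope of the optimality]
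The term $Cd\min\{L,\sigma^2\}$ is proved optimal for the one-step relaxation time at fixed $b$, and the proof uses individual potentials that may be non-convex. The term $C\sigma^2$ is optimal in a stronger sense. Indeed, $n$ steps of an exact rule form an exact rule with $nb$ potentials. If they halve the norm of centered functions in the example of Theorem~\ref{thm:lower}(b), then $nb\ge C\sigma^2/16$. By Remark~\ref{rem:contraction}, when $\sigma^2\ge Ld$ the lazy version of Rule W attains this total number of potentials up to an absolute constant. In that regime no batch size, however large, is more efficient in order than two.
\end{rem}

\end{document}
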